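\documentclass{article}
\usepackage[margin=2.7cm]{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\sU}{\mathsf U}
\newcommand{\sV}{\mathsf V}
\newcommand{\sT}{\mathsf T}
\newcommand{\sM}{\mathsf M}
\newcommand{\sP}{\mathsf P}
\newcommand{\cS}{\mathcal S}
\newcommand{\cY}{\mathcal Y}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\sign}{sign}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}

\title{The cost of coarse quantization in structured covariance estimation: a half-power rule}
\author{Claude}
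\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We ask when one-bit quantization of Gaussian samples costs only a constant factor in covariance estimation. Motivated by massive MIMO, we consider covariance matrices that consist of a well-conditioned part and a spike part of arbitrary rank and norm. Suppose that the spikes carry at most a fraction $\alpha<1/2$ of the variance of each coordinate. We prove that the total variation distance between two laws of sign patterns is then comparable, with dimension-free constants, to the distance between the underlying Gaussian laws after optimal rescaling of the coordinates. At $\alpha=1/2$ this fails, already for Toeplitz matrices. As a consequence, for every class of such matrices, whatever its structure, relative-error estimation from signs has the unquantized sample complexity, up to constants and an additive term that does not depend on the accuracy. Two dithered bits per entry remove the restriction on $\alpha$.
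\end{abstract}

\section{Introduction}

Let $X^1,\dots,X^n$ be independent copies of $X\sim\mathcal N(0,\Sigma)$ in $\R^p$. A receiver with one-bit converters has to estimate $\Sigma$ from the vectors $Y^k=\sign(X^k)$. The variances are lost, and the usual estimator of the correlation matrix inverts the arcsine law,
\begin{equation}\label{eq:arcsine}
\tilde\Sigma_n=\sin\Big(\frac{\pi}{2n}\sum_{k=1}^nY^k(Y^k)^\top\Big).
\end{equation}
Non-asymptotic bounds for \eqref{eq:arcsine} and for a dithered variant are due to Dirksen, Maly and Rauhut \cite{DMR}. Later work made the dither data-driven \cite{DM,CN} and treated Toeplitz matrices \cite{XY,CC}.

These guarantees have two limitations. First, they bound the absolute error $\|\tilde\Sigma_n-\Sigma\|$ by quantities that grow with $\|\Sigma\|$. They say little about weak components in the presence of strong ones, whereas the sample covariance matrix has small \emph{relative} error in all directions. Second, every structural assumption needs its own analysis. Maly, Yang, Dirksen, Rauhut and Caire \cite{MYDRC} point out that applications involve several structures and coarse quantization at once. For Toeplitz matrices and a fixed non-zero threshold, Cheng and Chen \cite{CC} show that quantization costs a constant factor near white noise, and leave open whether it costs more elsewhere.

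We address both points by comparing the quantized and the unquantized experiment directly. They turn out to be equally informative, up to constants and the unknown variances, as long as the large eigenvalues account for less than half of the power at each sensor. The value one half is sharp.

\subsection{Outline and Notation}

Section \ref{sec:mimo} describes the motivating model. Section \ref{sec:info} contains the comparison theorem, its proof, and the counterexample at half power. Section \ref{sec:est} derives the consequences for estimation.

We write $|\cdot|$ for the Euclidean norm of vectors and tensors, $\|\cdot\|$ and $\|\cdot\|_F$ for the operator and Frobenius norm, $\|\cdot\|_q$ for the $L^q$-norm of a random variable, and $\odot$ for the entry-wise product. The standard normal density and distribution function are $\phi$ and $\Phi$. The law of $Y=\sign(X)$ is $P_\Sigma$. The letter $\Delta$ always denotes a real diagonal matrix. For $\Sigma,\Sigma'\succ0$ and symmetric $H$, set
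\[
\|H\|_\Sigma=\|\Sigma^{-1/2}H\Sigma^{-1/2}\|_F,\quad
d(\Sigma,\Sigma')=\|\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})\|_F,\quad
\bar d(\Sigma,\Sigma')=\inf_\Delta d(\Sigma,e^\Delta\Sigma'e^\Delta).
\]
The metric $d$ is the Riemannian distance of the norms $\|\cdot\|_\Sigma$ and is invariant under congruence \cite[Chapter 6]{Bhatia}. By eigenvalue interlacing, it does not increase when passing to principal submatrices. The bound $d\le\eps$ implies $e^{-\eps}\Sigma\preceq\Sigma'\preceq e^\eps\Sigma$. The quantities $\min\{1,d\}$, $\min\{1,\|\Sigma'-\Sigma\|_\Sigma\}$ and $\TV(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))$ agree up to absolute constants \cite{DevMR}. The pseudo-metric $\bar d$ is the same distance for sensors with unknown gains.

We use standard facts on a standard Gaussian vector, see \cite{Janson}. If $f=\sum_mf^{(m)}$ is the Hermite expansion, then $\E|\nabla f|^2=\sum_mm\,\E|f^{(m)}|^2$, which contains the Poincar\'e inequality. Polynomials of degree at most $m$ satisfy $\|f\|_q\le(q-1)^{m/2}\|f\|_2$ for $q\ge2$ (hypercontractivity). We also use the Brascamp--Lieb inequality \cite[Theorem 4.1]{BL}: under a probability density $e^{-\Psi}$ with $\nabla^2\Psi\succ0$, smooth square-integrable functions satisfy $\Var f\le\E\ip{\nabla f}{(\nabla^2\Psi)^{-1}\nabla f}$.

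Constants $c,C>0$ may change from line to line. They depend only on the parameters $\alpha,\kappa$ of Definition \ref{def:class}, and never on the dimension.

\section{Motivation --- Massive MIMO}\label{sec:mimo}

In the channel model of \cite[Section 2]{MYDRC}, a uniform linear array of $M$ antennas receives a circularly symmetric complex Gaussian vector with Toeplitz covariance
\begin{equation}\label{eq:mimo}
\Sigma_y=\underbrace{\sum_{k=1}^rc_k\,a(\xi_k)a(\xi_k)^{\mathsf H}}_{K}
+\underbrace{\int_{-1}^1\gamma_c(\xi)\,a(\xi)a(\xi)^{\mathsf H}\,d\xi+N_0I}_{N},
\qquad a(\xi)=(e^{\mathrm i\pi l\xi})_{l=0}^{M-1}.
\end{equation}
Here $K$ collects the specular paths, $\gamma_c\ge0$ describes diffuse scattering, and $N_0$ is the noise level. The converters return the signs of the real and imaginary parts, so $p=2M$.

The two parts behave differently as $M$ grows. We have $N_0I\preceq N\preceq(N_0+2\sup\gamma_c)I$, whereas a single path of fixed power gives $\|K\|$ of order $M$. An error bound of order $\|\Sigma_y\|/\sqrt n$ therefore reaches the noise floor only when $n$ is of order $M^2$. This suggests the following class.

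\begin{definition}\label{def:class}
For $\alpha\in[0,1)$ and $\kappa\ge1$, let $\cS(\alpha,\kappa)$ be the set of real matrices $\Sigma=K+N$, of any size, such that $K\succeq0$, $K_{ii}\le\alpha\Sigma_{ii}$ for all $i$, and $N\succ0$ has condition number at most $\kappa$.
\end{definition}

The class is closed under positive multiples and principal submatrices. In \eqref{eq:mimo}, $\alpha$ bounds the specular share of the received power, and the signal-to-noise ratio enters only through $\kappa$. In the simulations of \cite{MYDRC}, half of the channel power is specular and the SNR is $10$\,dB, which gives $\alpha=5/11$.

\section{Information in sign-quantized samples}\label{sec:info}

\begin{theorem}\label{thm:tv}
Let $\alpha<1/2$ and $\kappa\ge1$. For all $\Sigma\in\cS(\alpha,\kappa)$ and all $\Sigma'\succ0$ of the same size,
\[
c\min\{1,\bar d(\Sigma,\Sigma')\}\le\TV(P_\Sigma,P_{\Sigma'})\le\min\{1,\bar d(\Sigma,\Sigma')\}.
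\]
\end{theorem}

\begin{theorem}\label{thm:sharp}
Let $\alpha\in[1/2,1)$. For $p=m^4$, $m\ge2$, there are Toeplitz matrices $\Sigma,\Sigma'\in\cS(\alpha,2)$ of size $p$ with $\bar d(\Sigma,\Sigma')\ge c$ and $\TV(P_\Sigma,P_{\Sigma'})\to0$ as $p\to\infty$. If $\alpha>1/2$, then $\TV(P_\Sigma,P_{\Sigma'})\le Cp^{-c}$.
\end{theorem}

Theorem \ref{thm:tv} reverses the data processing inequality. In the reverse inequalities of \cite{PJL} the quantizer is tailored to the two hypotheses, while here it is fixed and acts entry by entry. No weak dependence is assumed: $\|\Sigma\|$ may be of order $p$, and for large $\kappa$ each coordinate may be almost a linear function of the others.

The proof starts with infinitesimal perturbations. Let $\mathcal I_\Sigma(H)=\sum_y(\partial_HP_\Sigma(y))^2/P_\Sigma(y)$ be the Fisher information of $Y$, where $\partial_H$ is the derivative with respect to $\Sigma$ in direction $H$.

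\begin{proposition}\label{prop:fisher}
Let $\alpha<1/2$ and $\Sigma\in\cS(\alpha,\kappa)$. For all symmetric $H$,
\[
c\min_\Delta\|H+\Delta\Sigma+\Sigma\Delta\|_\Sigma^2\le\mathcal I_\Sigma(H)\le\tfrac12\min_\Delta\|H+\Delta\Sigma+\Sigma\Delta\|_\Sigma^2 .
\]
\end{proposition}

The right-hand side is the information in unquantized samples with unknown gains. It is also the efficient information of the Gaussian copula model \cite{SAW}. Thus, in every smooth parametric family in $\cS(\alpha,\kappa)$, the one-bit Cram\'er--Rao bound is within a constant factor of the unquantized one with unknown gains. Since $P_\Sigma$ consists of orthant probabilities, earlier work computed the one-bit bound for two sensors \cite{BW} or estimated it numerically \cite{SBN}.

\subsection{Infinitesimal perturbations}

Since $P_{e^\Delta\Sigma e^\Delta}=P_\Sigma$, adding $\Delta\Sigma+\Sigma\Delta$ to $H$ does not change $\mathcal I_\Sigma(H)$. The upper bound in Proposition \ref{prop:fisher} thus follows by data processing.

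For the lower bound we split off a strong component $U$ of $X$. If $U$ were known, it would act as a known dither, and we could write down a statistic $T$ that correlates with the score. We make $T$ insensitive to errors in $U$, and deduce from the Brascamp--Lieb inequality that $T$ is nearly a function of the signs. The error has to be small compared with the score. We achieve this by discarding most coordinates at random.

We use three parameters $R\ge1$, $L\ge C$ and $\eps\le1/L$, which are fixed in this order at the end. Constants $C_R$ may also depend on $R$, and constants $C_L$ on $R$ and $L$.

\paragraph{Sampling rates and the strong component.}
Scale $\Sigma$ so that $2I\preceq N\preceq2\kappa I$. As in \cite{ZV}, we split off independent noise and write
\[
X=W+Z,\qquad W_i=\ip{w_i}{g},\qquad w_i=k_i+n_i\in\R^{2p},
\]
with independent standard Gaussian vectors $g$ and $Z$. The $k_i$ and the $n_i$ lie in orthogonal subspaces and have Gram matrices $K$ and $N-I$. In particular $1\le|n_i|\le|w_i|\le C$. The next lemma is in the spirit of Eldan's log-determinant bounds for decorrelation \cite{Eldan}.

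\begin{lemma}\label{lem:rates}
For every $\eps_0>0$ there are $t_i\in[\frac12e^{-C/\eps_0^2},\frac12]$ such that, with $S=\sum_it_iw_iw_i^\top$ and $\tilde w_i=(I+S)^{-1/2}w_i$,
\[
\Big|\sum_i\sqrt{t_i}\,x_i\,\tilde w_i\otimes\tilde w_i\Big|\le\eps_0|x|\qquad\text{for all }x\in\R^p.
\]
\end{lemma}

\begin{proof}
Minimize $\log\det(I+S)+\eps_0^2\sum_it_i(\log(2t_i)-1)$ over $t\in[0,\infty)^p$. The function is coercive and has slope $-\infty$ at $t_i=0$, so there is an interior minimizer. The first-order condition reads $t_i=\frac12\exp(-|\tilde w_i|^2/\eps_0^2)$. The second-order condition reads $(\ip{\tilde w_i}{\tilde w_j}^2)_{ij}\preceq\eps_0^2\diag(1/t_i)$, which is the claim.
\end{proof}

Apply the lemma with $\eps_0=\eps/(1+L)$. Let $\mathcal H$ be the sum of the eigenspaces of $S$ with eigenvalues above $L$, and let $\Lambda=S|_{\mathcal H}$. Decompose $w_i=u_i+v_i$ and $g=g_1+g_2$ along $\mathcal H\oplus\mathcal H^\perp$. We write $\nabla_1,\nabla_2$ for the partial gradients and $\E_*$ for the expectation given $g_1$. Set
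\[
U_i=\ip{u_i}{g_1},\quad V_i=\ip{v_i}{g_2},\quad c_{ij}=\ip{v_i}{v_j},\quad s_i^2=1+c_{ii},\quad \hat U_i=U_i/s_i,\quad\theta_i=-U_i/s_i^2 .
\]
Both $v_i$ and $\Lambda^{-1/2}u_i$ are images of $\tilde w_i$ under fixed operators of norm at most $\sqrt{1+L}$, and $\sum t_iv_iv_i^\top\preceq LI$. Hence, for arbitrary tensors $x_i$,
\begin{equation}\label{eq:bessel}
\Big|\sum_i\sqrt{t_i}\,x_i\otimes q_i\otimes v_i\Big|^2\le\lambda_q\sum_i|x_i|^2,\qquad
\lambda_q=\begin{cases}L&\text{if }q_i=1,\\ \eps^2&\text{if }q_i=v_i\text{ or }q_i=\Lambda^{-1/2}u_i.\end{cases}
\end{equation}
By duality, for all matrices $B$,
\begin{equation}\label{eq:dual}
\sum_it_i\ip{v_i}{Bv_i}^2\le\eps^2\|B\|_F^2 .
\end{equation}
A unit vector $z\in\mathcal H$ equals $\sum_jt_j\ip{w_j}{\Lambda^{-1}z}w_j$, and $\sum_jt_j\ip{w_j}{\Lambda^{-1}z}^2\le1/L$. Its component in the span of the $n_j$ therefore has norm at most $\sqrt{\|N\|/L}$. It follows that $|u_i|\le|k_i|+C/\sqrt L$. Since $|u_i|^2+s_i^2=\Sigma_{ii}$ and $\alpha<1/2$, for large $L$ we get
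\begin{equation}\label{eq:rho}
\Var\hat U_i\le\rho<1\qquad\text{and}\qquad c_{ii}\ge1/2,
\end{equation}
where $\rho$ depends only on $\alpha$.

\paragraph{The score.}
Let $\sT=\diag(t_i)$, and let $\sU$ and $\sV$ have rows $\sqrt{t_i}u_i^\top$ and $\sqrt{t_i}v_i^\top$. Then $\sU^\top\sU=\Lambda$ and $\sU^\top\sV=0$. The projection $\sP=I-\sU\Lambda^{-1}\sU^\top$ commutes with $\sM=I+\sV\sV^\top$. We can write
\[
\sT^{1/2}H\sT^{1/2}=\sU B_0\sU^\top+B_1\sU^\top+\sU B_1^\top+B_2,\qquad B_1=\sP B_1,\quad B_2=\sP B_2\sP .
\]
We first use the freedom in $\Delta$ to arrange that \emph{$B_2$ has zero diagonal}. Let $\tilde\Sigma=\sT^{1/2}\Sigma\sT^{1/2}=\sU\sU^\top+\sV\sV^\top+\sT$. It suffices to show that $\Delta\mapsto\diag(\sP(\Delta\tilde\Sigma+\tilde\Sigma\Delta)\sP)$ is injective. Pairing the image with $\Delta$ gives twice
\[
\tr(\Delta\sP\Delta\sV\sV^\top)+\sum_{i,j}\Delta_i\Delta_jt_j\sP_{ij}^2
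\ \ge\ \sum_it_i\Delta_i^2(1-2\sP^\perp_{ii})-\sum_i\Delta_i^2\sP_{ii}^\perp\ \ge\ \tfrac12\sum_it_i\Delta_i^2 .
\]
Here $\sP^\perp=I-\sP$ satisfies $\sum_j(\sP^\perp_{ij})^2=\sP^\perp_{ii}\le Ct_i/L\le t_i/4$. This proves injectivity.

If now $H=0$, there is nothing to prove. Otherwise, scale $H$ so that
\begin{equation}\label{eq:norm}
\|B_0\|_F^2+\|\sM^{-1/2}B_1\|_F^2+\|\sM^{-1/2}B_2\sM^{-1/2}\|_F^2=1 .
\end{equation}
As $\tilde\Sigma\succeq(\min_it_i)(\sU\sU^\top+\sM)$, we have $\|H\|_\Sigma\le4/\min_it_i$. So it remains to show $\mathcal I_\Sigma(H)\ge c$ for a choice of $R,L,\eps$ that depends only on $\alpha,\kappa$. Put
\[
Q_0=\tfrac12\ip{B_0}{g_1g_1^\top-I},\qquad a=\sM^{-1}B_1g_1,\qquad A^0=\sM^{-1}B_2\sM^{-1}.
\]
Let $\eta_i,\eta_i'$ be independent Bernoulli variables with mean $t_i$. Let $\mathcal O=\{i:\eta_i+\eta_i'\ge1\}$ and $\cY=(\eta,\eta',Y_{\mathcal O})$. Given a function $f$ of $(g_1,\cY)$, replace $Y$ by $\sign(X+\sT^{-1/2}\mu)$ and take the expectation given $(g_1,\eta,\eta')$. We denote the gradient and Hessian of the result at $\mu=0$ by $\partial_\mu f$ and $\partial_\mu^2f$.

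\begin{lemma}\label{lem:score}
There is a random variable $Q$ with $\|Q\|_2\le C$ such that, for square-integrable $f(g_1,\cY)$,
\begin{equation}\label{eq:score}
\E[Qf]=\E\big[Q_0f+\ip{B_1g_1}{\partial_\mu f}+\tfrac12\ip{B_2}{\partial_\mu^2f}\big].
\end{equation}
If $f$ is a function of $\cY$ alone, then $\E[Qf]\le\mathcal I_\Sigma(H)^{1/2}\|f\|_2$.
\end{lemma}

\begin{proof}
Given $\mathcal O$, the vector $\tilde X=\sT^{-1/2}(1_{\mathcal O}\odot Z)+\sV g_2$ is Gaussian with covariance $\Xi=\diag(1_{\mathcal O}(i)/t_i)+\sV\sV^\top$. Set
\[
Q=Q_0+\ip a{\tilde X}+\tfrac12\ip{A^0}{\tilde X\tilde X^\top-\Xi}.
\]
The covariance of $\tilde X$ with $\sT^{1/2}X$ acts as $\sM$ on vectors supported in $\mathcal O$. Given $(g_1,\eta,\eta')$, Gaussian integration by parts thus shows that $\tilde Xf$ and $(\tilde X\tilde X^\top-\Xi)f$ have means $\sM\partial_\mu f$ and $\sM(\partial^2_\mu f)\sM$. This gives \eqref{eq:score}. If $f$ depends only on $\cY$, we also integrate by parts in $g_1$ and obtain $\E[Qf]=\frac12\E\ip{\sT^{1/2}H\sT^{1/2}}{\partial_\mu^2f}$. By the heat equation this is $\partial_H\E f$, and Cauchy--Schwarz gives the last claim.

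From $\E\Xi\preceq2\sM$, $\Var\Xi_{ii}\le2/t_i$ and \eqref{eq:norm} we get $\E Q^2\le2+\sum_i(A^0_{ii})^2/t_i$. Since $B_2=\sM A^0\sM$ has zero diagonal,
\[
A^0_{ii}=-2\sqrt{t_i}\ip{v_i}{\sV^\top A^0e_i}-t_i\ip{v_i}{\sV^\top A^0\sV v_i}.
\]
Both $\sV^\top A^0$ and $\sV^\top A^0\sV$ have Frobenius norm at most one. Hence \eqref{eq:dual} yields $\sum_i(A^0_{ii})^2/t_i\le C$.
\end{proof}

\paragraph{Recovering the strong component.}
Given $\cY$, the density of $g$ is proportional to $e^{-|g|^2/2}\prod_{i\in\mathcal O}\Phi(Y_iW_i)$, and $-(\log\Phi)''\ge c\phi$. Let $T\in L^2$ be a function of $g_1$, $\eta$ and $(\eta_iY_i)_i$ that is smooth in $g_1$. Let $\nabla T\in\mathcal H$ be its gradient at fixed $\eta,Y$. As $\nabla T$ does not involve $\eta'$, the Brascamp--Lieb inequality gives
\begin{equation}\label{eq:BL}
\E\Var(T\mid\cY)\le C[\nabla T]^2,\qquad[b]^2:=\E\ip b{\Gamma b},\qquad\Gamma:=\E_{\eta'}\Big(I+\sum_i\eta_i'\phi(W_i)w_iw_i^\top\Big)^{-1}.
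\end{equation}

\begin{lemma}\label{lem:locate}
For every smooth square-integrable function $b(g)$ with values in $\mathcal H$ and every integer $m\ge1$,
\[
[b]^2\le\tfrac2m\,\E|\nabla b|^2+C^m\,\E|\Lambda^{-1/2}b|^2 .
\]
\end{lemma}

\begin{proof}
Since $\Gamma\preceq I$, the first term covers the Hermite components of order above $m$. So let $b$ be a polynomial of degree at most $m$, and put $x_i=\ip{u_i}{\Lambda^{-1}b}$. Then $b=\sum t_ix_iw_i$ and $\sum t_ix_i^2=|\Lambda^{-1/2}b|^2$. For positive $d_i$ we have
\[
\Big\langle b,\Big(I+\sum d_iw_iw_i^\top\Big)^{-1}b\Big\rangle=\min_z\Big|b-\sum z_iw_i\Big|^2+\sum z_i^2/d_i .
\]
Apply this to the indices with $\eta_i'=1$ and average over $\eta'$. For arbitrary functions $z_i(g)$ we obtain
\begin{equation}\label{eq:variational}
\ip b{\Gamma b}\le\Big|\sum_it_i(x_i-z_i)w_i\Big|^2+C\sum_it_iz_i^2/\phi(W_i).
\end{equation}
Let $\E_i$ integrate out the component of $g$ along $n_i$. We choose
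\[
z_i=\varphi_i\,\E_ix_i,\qquad\varphi_i=\psi_i\,\phi(W_i),\qquad\psi_i=\frac1{\E_i\phi(W_i)}=\sqrt{2\pi N_{ii}}\,\exp\Big(\frac{\ip{k_i}g^2}{2N_{ii}}\Big).
\]
Then $\E_i(x_i-z_i)=0$ and
\[
\E_i\big[\varphi_i^2/\phi(W_i)+\varphi_i^2+|\nabla\varphi_i|^2\big]\le C(1+\ip{k_i}g^2)\psi_i .
\]
Because $K_{ii}/N_{ii}\le\alpha/(1-\alpha)<1$, the right-hand side is bounded in $L^q$ for some $q>1$. H\"older's inequality and hypercontractivity give
\begin{equation}\label{eq:zi}
\E\big[z_i^2/\phi(W_i)+|\nabla(x_i-z_i)|^2\big]\le C^m\,\E x_i^2 .
\end{equation}
This bounds the second sum in \eqref{eq:variational}.

For the first sum we argue one Hermite order at a time, as in \cite[Proposition 4.4]{CC}. Let $f_i=t_i(x_i-z_i)w_i$ and $h=\sum_if_i^{(l)}$. The projections $\E_i$ preserve Hermite orders, so $\E_if_i^{(l)}=0$. The one-dimensional Poincar\'e inequality and $\sum_in_in_i^\top/|n_i|^2\preceq2\kappa I$ give $\sum_i\E|h-\E_ih|^2\le2\kappa l\,\E|h|^2$. Since $\E|h|^2=\sum_i\E\ip{h-\E_ih}{f_i^{(l)}}$, we find $\E|h|^2\le2\kappa l\sum_i\E|f_i^{(l)}|^2$. Summing over $l$ yields $\E|\sum_if_i|^2\le2\kappa\sum_i\E|\nabla f_i|^2$, and \eqref{eq:zi} concludes the proof.\end{proof}

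\paragraph{Linearizing the quantizer.}
Define
\[
r_i=s_i\frac{1_{\{Y_i=1\}}-\Phi(\hat U_i)}{\phi(\hat U_i)},\qquad
\bar r_i=s_i\frac{\Phi(W_i)-\Phi(\hat U_i)}{\phi(\hat U_i)},\qquad
\varsigma_i=s_i\frac{\sqrt{\Phi(W_i)\Phi(-W_i)}}{\phi(\hat U_i)} .
\]
The last two are the mean and the standard deviation of $r_i$ given $g$. We view them as functions of $(U_i,V_i)$, and a prime denotes the derivative in $V_i$. Call such a function $f_i$ \emph{centered} if $\E_*f_i=0$, and \emph{flat} if also $\E_*f_i'=0$. Both properties are preserved by $\partial_U$. Since $\E_*\Phi(W_i)=\Phi(\hat U_i)$, the function $\bar r_i$ is centered and $\E_*\bar r_i'=1$. Thus
\[
h_i:=\bar r_i-V_i\quad\text{is flat.}
\]

These functions are large when $|U_i|$ is large, and the threshold $1/2$ requires exact exponents. Let $\chi_i$ denote any expression $C(1+|U_i|)^Ce^{\hat U_i^2/2}$, and let $\pi_{ij}=e^{|c_{ij}\theta_i\theta_j|}$. The density of the law of $g_2+\theta_iv_i$ with respect to that of $g_2$ is
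\[
\mathcal E_i=\exp(\theta_iV_i-\theta_i^2c_{ii}/2)=\exp(\hat U_i^2/2+\theta_i^2/2+\theta_iW_i).
\]
Call $f_i$ \emph{admissible} if the squares of $f_i$ and of each of its partial derivatives are at most $\chi_i(1+\mathcal E_i)$. Only derivatives of bounded order will occur. The functions $1$, $\bar r_i$ and $\varsigma_i$ are admissible, and so are their products with polynomials in $U_i$. To see this, note that
\begin{equation}\label{eq:rprime}
\bar r_i'=s_ie^{\hat U_i^2/2-W_i^2/2}=s_i\,\mathcal E_i\,e^{-(W_i+\theta_i)^2/2}.
\end{equation}
The squares of $\bar r_i'$, $\varsigma_i$ and their derivatives are at most a polynomial in $(U_i,W_i)$ times $e^{\hat U_i^2-W_i^2/2}$, and the last factor in \eqref{eq:rprime} absorbs the powers of $W_i$. For $\bar r_i$ itself, assume by symmetry that $U_i\ge0$. Then $|\bar r_i|\le C+Ce^{\hat U_i^2/2}\Phi(-W_i)$ and $\Phi(-W_i)^2\le\Phi(-W_i)\le e^{\theta_i^2/2+\theta_iW_i}$. Finally, $\partial_U\bar r_i=\bar r_i'-1-\theta_i\bar r_i$.

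For a tensor-valued function $F(g)$, put $\|F\|_{(i)}^2=\sup_{0\le\lambda\le1}\E_*|F(g+\lambda\theta_iv_i)|^2$. For admissible $f_i,f_j$, changing the measure gives
\begin{equation}\label{eq:tilt}
\E_*|f_i|^2|F|^2\le\chi_i\|F\|_{(i)}^2,\qquad\|f_j\|_{(i)}^2\le\chi_j\pi_{ij},\qquad
\big|\E_*[F\,\partial_U^k\bar r_i']\big|\le C(1+|U_i|)^C\|F\|_{(i)}.
\end{equation}
The last bound uses \eqref{eq:rprime}.

\begin{lemma}\label{lem:sums}
Let $f_j$ and $\hat f_j$ be centered, with admissible derivatives $f_j'$ and $\hat f_j'$. Let $x_j,x_{ij}$ be tensors depending on $g_1$, and let $q$ be as in \eqref{eq:bessel}.
\begin{enumerate}
\item[(i)] The sum $F=\sum_j\sqrt{t_j}f_j\,x_j\otimes q_j$ satisfies
\[
\|F\|_{(i)}^2+\|\nabla_2F\|_{(i)}^2\le\lambda_q(1+U_i^2)^2\sum_j\chi_j\pi_{ij}|x_j|^2 .
\]
If $q=1$ and the $f_j$ are flat, $\lambda_q$ can be replaced by $\eps^2$. Both bounds also hold for $\E_*|\cdot|^2$, without the factors depending on $i$.
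\item[(ii)] The sum $F=\sum_{i,j}\sqrt{t_it_j}f_i\hat f_j\,x_{ij}\otimes q_i$ satisfies
\[
\E_*|F-\E_*F|^2\le\E_*|\nabla_2F|^2\le L\lambda_q\sum_{i,j}\chi_i\chi_j\pi_{ij}|x_{ij}|^2 .
\]
\end{enumerate}
\end{lemma}

\begin{proof}
If $\E_*F=0$, then $\|F\|^2_{(i)}\le C(1+U_i^2)\|\nabla_2F\|^2_{(i)}$. Indeed, the Poincar\'e inequality bounds the variance after the shift, and integration along the shift bounds the mean. In (i), \eqref{eq:bessel} gives $|\nabla_2F|^2\le\lambda_q\sum_j|f_j'|^2|x_j|^2$, so \eqref{eq:tilt} yields the first bound. In the flat case, apply it to $\nabla_2F$, which is a sum of the same form with $q=v$. The argument without a shift is the same. In (ii), \eqref{eq:bessel} gives
\[
|\nabla_2F|^2\le2\lambda_q\sum_i|f_i'|^2\Big|\sum_j\sqrt{t_j}\hat f_jx_{ij}\Big|^2+2L\sum_j|\hat f_j'|^2\Big|\sum_i\sqrt{t_i}f_i\,x_{ij}\otimes q_i\Big|^2 .
\]
Now use \eqref{eq:tilt} and (i).
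\end{proof}

By \eqref{eq:rho}, $\chi_i$ is integrable, but $\chi_i\chi_j$ need not be. We therefore replace $A^0$ by a matrix that depends on $g_1$. Fix $\delta\in(0,1/8]$ with $(1+4\delta)\rho<1$. Write $i\sim j$ if $|c_{ij}|>\delta$, which includes the case $i=j$. Taking $B=v_jv_j^\top$ in \eqref{eq:dual} shows that
\begin{equation}\label{eq:near}
\sum_{i:\,i\sim j}t_i\le C\eps^2\qquad\text{for every }j.
\end{equation}
Set $\zeta_{ii}=0$. For $i\ne j$, set $\zeta_{ij}=e^{-\hat U_i^2-\hat U_j^2}$ if $i\sim j$ and $\zeta_{ij}=1$ otherwise.

\begin{lemma}\label{lem:coef}
There is a smooth symmetric matrix function $A^1(g_1)$ with $\|A^1\|_F\le1$ and
\begin{equation}\label{eq:close}
\E\|\sM^{1/2}(A^1-A^0)\sM^{1/2}\|_F^2\le C/R,
\end{equation}
such that $A=\zeta\odot A^1$ satisfies, for $k=0,1,2$,
\begin{gather}
\E\sum_{i,j}\chi_i\chi_j\pi_{ij}|\nabla^kA_{ij}|^2+\E\sum_i\chi_i|\sV^\top\nabla^kAe_i|^2+\E|\sV^\top\nabla^kA\,\sV|^2\le C_R,\label{eq:tame}\\
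\E\sum_i\chi_i|\sU^\top\nabla^kAe_i|^2\le C_R\eps^2 .\label{eq:UA}
\end{gather}
\end{lemma}

\begin{proof}
Let $\omega_i=e^{(1+2\delta)\hat U_i^2/2}$ and $\Omega_i=e^{(1+4\delta)\hat U_i^2/2}$, with associated diagonal matrices $\omega$ and $\Omega$. By \eqref{eq:rho}, the matrix $\Theta=\sM^{-1/2}\sP\Omega\sP\sM^{-1/2}$ satisfies $\E\Theta\preceq CI$. Let $\Pi$ be its spectral projection onto $[0,R]$, which commutes with $\sP$, and put
\[
A^\sharp=\sM^{-1/2}\Pi\,\sM^{1/2}A^0\sM^{1/2}\,\Pi\sM^{-1/2}.
\]
Then $A^\sharp=\sP A^\sharp\sP$, $\|A^\sharp\|_F\le1$ and $\|(\sM+\Omega)^{1/2}A^\sharp(\sM+\Omega)^{1/2}\|_F\le1+R$. Since $I-\Pi\preceq\Theta/R$, the matrix $A^\sharp$ satisfies \eqref{eq:close}.

Let $A^1=O_\tau A^\sharp$, where $O_\tau$ is the Ornstein--Uhlenbeck semigroup on $\mathcal H$. Jensen's inequality gives \eqref{eq:close} and $\|A^1\|_F\le1$, and we still have $\sU^\top A^1=0$. For small $\tau=\tau(\delta)$, a one-dimensional Gaussian integral shows $O_\tau(\omega_i^2)\le C\Omega_i^2$. Hence $O_\tau\omega_i\le C\Omega_i$ and $O_\tau(\omega_i\omega_j)\le C\Omega_i\Omega_j$. Mehler's formula and Bessel's inequality give $|\nabla^kO_\tau f|^2\le C\,O_\tau|f|^2$. As $O_\tau$ is self-adjoint, it follows that
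\[
\E\big|(\sM+\omega)^{1/2}\nabla^kA^1(\sM+\omega)^{1/2}\big|^2\le C_R,\qquad k=0,1,2.
\]
Let $\bar A_{ij}^2=\sum_{k\le2}|\nabla^kA^1_{ij}|^2$. Since $\log\pi_{ij}\le\min\{1,|c_{ij}|\}(\hat U_i^2+\hat U_j^2)/2$, the definition of $\zeta$ gives $\chi_i\chi_j\pi_{ij}|\nabla^kA_{ij}|^2\le C\omega_i\omega_j\bar A_{ij}^2$. The difference $A-A^1$ is supported on pairs $i\sim j$. By Cauchy--Schwarz and \eqref{eq:near},
\[
|\sU^\top\nabla^k(A-A^1)e_j|^2+|\sV^\top\nabla^k(A-A^1)e_j|^2\le C\eps^2\sum_i\bar A_{ij}^2 .
\]
Together with $\|\sV\|^2\eps^2\le1$, these bounds prove \eqref{eq:tame} and \eqref{eq:UA}.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:fisher}]
Let $F_i=\eta_ir_i/\sqrt{t_i}$. Its mean given $g$ is $\bar F_i=\sqrt{t_i}\bar r_i=(\sV g_2)_i+\sqrt{t_i}h_i$. Put
\[
\ell_i=\sum_jA_{ij}\bar F_j,\qquad\dot\ell_i=\sum_j\bar F_j\nabla A_{ij},\qquad\beta_i=\E_*[\bar r_i'\ell_i],\qquad\dot\beta_i=\E_*[\bar r_i'\dot\ell_i],\qquad\bar a=a-\beta .
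\]
Our statistic is
\[
T=Q_0+\ip{\bar a}F+\tfrac12\ip F{AF}-\tfrac12\E_*\ip F{AF}.
\]
Split $\bar F$ into its linear and its flat part. Then \eqref{eq:tame} and Lemma \ref{lem:sums}(i) give
\begin{equation}\label{eq:rows}
\E\sum_i\chi_i\|x_i\|_{(i)}^2\le C_R\qquad\text{for }x_i=\ell_i,\ \nabla\ell_i,\ \nabla_1^2\ell_i,\ \dot\ell_i,\ \nabla\dot\ell_i .
\end{equation}
Moreover $\E\chi_ia_i^2\le C\,\E a_i^2$ by H\"older's inequality. With the last bound in \eqref{eq:tilt}, we deduce
\begin{equation}\label{eq:vectors}
\E\sum_i\chi_i\big(|\dot\beta_i|^2+|\nabla^k\bar a_i|^2\big)\le C_R,\qquad k=0,1,2.
\end{equation}

\emph{Step 1: the second moment of $T$.} Given $g$, the vectors
\[
\xi_i=\Big(\frac{\eta_i-t_i}{\sqrt{t_i(1-t_i)}},\ \frac{\eta_i(1_{\{Y_i=1\}}-\Phi(W_i))}{\sqrt{t_i\Phi(W_i)\Phi(-W_i)}}\Big)
\]
are independent with mean zero and identity covariance. We have $F_i=\bar F_i+\ip{f_i}{\xi_i}$, where $f_i=(\sqrt{1-t_i}\,\bar r_i,\varsigma_i)$ is admissible. As $A_{ii}=0$, the statistic $T$ is multilinear in the $\xi_i$. The coefficient of $\xi_i\otimes\xi_j$ is $A_{ij}f_i\otimes f_j$, and that of $\xi_i$ is $(\bar a_i+\ell_i)f_i$. These are controlled by \eqref{eq:tilt}, \eqref{eq:tame}, \eqref{eq:rows} and \eqref{eq:vectors}. The constant term is controlled by Lemma \ref{lem:sums}. Thus
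\begin{equation}\label{eq:T2}
\E T^2\le C_L .
\end{equation}

\emph{Step 2: $T$ correlates with $Q$.} We have $\E_*T=Q_0$, and $\beta$ was chosen so that $\E_*\partial_\mu T=a$. For $i\ne j$ we have $\E_*(\partial_\mu^2T)_{ij}=A^1_{ij}\gamma_{ij}$, where
\[
\gamma_{ij}=\zeta_{ij}\,\E_*[\bar r_i'\bar r_j']=\frac{\zeta_{ij}}{\sqrt{1-\varrho^2}}\exp\Big(\frac{2\varrho\hat U_i\hat U_j-\varrho^2(\hat U_i^2+\hat U_j^2)}{2(1-\varrho^2)}\Big),\qquad\varrho=\frac{c_{ij}}{s_is_j}.
\]
Set $\gamma_{ii}=1$. Since $B_2$ has zero diagonal, \eqref{eq:score} becomes
\[
\E[QT]=\tfrac12\|B_0\|_F^2+\|\sM^{-1/2}B_1\|_F^2+\tfrac12\E\ip{A^1}{B_2\odot\gamma}.
\]
Here $|\varrho|\le1-c$, so Jensen's inequality gives $\E\gamma_{ij}\ge c$. The exponent in $\gamma_{ij}$ is at most $|\varrho|(\hat U_i^2+\hat U_j^2)/2$. Hence $\gamma_{ij}\le C$ if $i\sim j$. Otherwise, differentiating in $\varrho$ gives $|\gamma_{ij}-1|\le C|c_{ij}|(1+\hat U_i^2+\hat U_j^2)e^{\delta(\hat U_i^2+\hat U_j^2)/2}$. In both cases $\E(\gamma_{ij}-1)^2\le Cc_{ij}^2$.

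Next, $B_2-A^0=\sV J+J^\top\sV^\top$ with $J=\sV^\top A^0(I+\frac12\sV\sV^\top)$ and $\|J\|_F\le C_L$. By \eqref{eq:dual},
\[
\sum_{i,j}(\sV J)_{ij}^2c_{ij}^2=\sum_j\sum_it_i\ip{v_i}{Je_j}^2\ip{v_i}{v_j}^2\le C_L\eps^2 .
\]
So $B_2\odot\gamma$ equals $B_2+A^0\odot(\gamma-1)$, up to an error of $L^2$-norm at most $C_L\eps$. With \eqref{eq:close} we get
\[
\E\ip{A^1}{B_2\odot\gamma}\ge\ip{A^0}{B_2}-(1-c)\|A^0\|_F^2-CR^{-1/2}-C_L\eps .
\]
Since $\ip{A^0}{B_2}=\|\sM^{-1/2}B_2\sM^{-1/2}\|_F^2\ge\|A^0\|_F^2$, the normalization \eqref{eq:norm} yields
\begin{equation}\label{eq:QT}
\E[QT]\ge c-CR^{-1/2}-C_L\eps .
\end{equation}

\emph{Step 3: the gradient of $T$.} At fixed $\eta,Y$ we have $\nabla F_i=(G_i-\sqrt{t_i})u_i$, where $G_i=-\theta_iF_i-(\eta_i-t_i)/\sqrt{t_i}$. Thus $G_i=\bar G_i+\ip{\tilde f_i}{\xi_i}$ with $\bar G_i=-\theta_i\bar F_i$ and admissible $\tilde f_i$. Differentiating $\E_*T=Q_0$ in $g_1$ gives $\E_*\nabla T+\sU^\top a=B_0g_1$, and $\sU^\top a=0$. Writing $\{b\}^\circ=b-\E_*b$ and $y_i=\nabla\bar a_i-\sU^\top Ae_i$, we obtain
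\[
\nabla T=B_0g_1+\Big\{\sum_iF_iy_i+\sum_iG_i\bar a_iu_i+\tfrac12\sum_{i,j}F_iF_j\nabla A_{ij}+\sum_{i,j}G_iF_jA_{ij}u_i\Big\}^\circ .
\]
The coefficients of $\xi_i\otimes\xi_j$, of $\xi_i$ and of $1$ in this expression are
\begin{align*}
b_{ij}&=f_i\otimes f_j\otimes\nabla A_{ij}+A_{ij}(\tilde f_i\otimes f_j\otimes u_i+f_i\otimes\tilde f_j\otimes u_j),\\
b_i&=f_i\otimes(y_i+\dot\ell_i)+(\bar a_i+\ell_i)\tilde f_i\otimes u_i+f_i\otimes\sum_j\bar G_jA_{ij}u_j,\\
b_\emptyset&=B_0g_1+\sum_i\bar F_iy_i+\sum_i\bar G_i\bar a_iu_i+\Big\{\tfrac12\sum_{i,j}\bar F_i\bar F_j\nabla A_{ij}+\sum_{i,j}\bar G_i\bar F_jA_{ij}u_i\Big\}^\circ .
\end{align*}
Since $\Gamma$ depends only on $g$, we have $[\nabla T]^2=\sum_I[b_I]^2$, where the sum runs over all coefficients and their $\mathcal H$-valued components. Say that a family $(b_I)$ has
\begin{align*}
&\text{type I if}\quad\sum_I\E\big(|b_I|^2+|\nabla b_I|^2\big)\le C_R,\\
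&\text{type II if}\quad\sum_I\E|\nabla b_I|^2\le C_L\quad\text{and}\quad\sum_I\E|\Lambda^{-1/2}b_I|^2\le C_L\eps^2 .
\end{align*}
We claim that our family is the sum of one of each type. When Lemma \ref{lem:sums} is applied to a derivative in $g_1$, note that $\nabla_1$ maps the sums in that lemma to sums of the same form. It either differentiates a coefficient, or applies $\partial_U$ to a function and tensors the coefficient with a bounded vector $u_j$.

The $b_{ij}$ and the first two terms of $b_i$ have type I, by \eqref{eq:tilt} and \eqref{eq:tame}--\eqref{eq:vectors}. The last term of $b_i$ has type II, by \eqref{eq:tilt} and Lemma \ref{lem:sums}(i) with $q=1$ and $q=\Lambda^{-1/2}u$. From $b_\emptyset$ we split off
\[
b^*=B_0g_1+B_1^\top\sM^{-1}\sV g_2+\Psi_0,\qquad\Psi_0=\tfrac12\big\{\ip{\sV g_2}{\nabla A\,\sV g_2}\big\}^\circ,
\]
which has type I by \eqref{eq:norm} and \eqref{eq:tame}. Lemma \ref{lem:sums} with $q=1$ gives $\E|\nabla b_\emptyset|^2\le C_L$. It remains to show $\E|\Lambda^{-1/2}(b_\emptyset-b^*)|^2\le C_L\eps^2$. We have
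\[
y_i=\nabla a_i-\dot\beta_i-u_i\,\E_*[\ell_i\,\partial_U\bar r_i']-y_i^*,\qquad
y_i^*=\sU^\top Ae_i+\E_*\Big[\bar r_i'\sum_j\sqrt{t_j}\,(\partial_Uh_j)A_{ij}u_j\Big].
\]
Accordingly, $b_\emptyset-b^*$ consists of the following terms, each of which obeys the required bound.
\begin{enumerate}
\item[(a)] The two sums containing $\bar G_i$, and $\sum_i\bar F_iu_i\E_*[\ell_i\partial_U\bar r_i']$. Here we use Lemma \ref{lem:sums} with $q=\Lambda^{-1/2}u$.
\item[(b)] The sum $\sum_i\sqrt{t_i}h_i\nabla a_i$. Here we use the flat case of Lemma \ref{lem:sums}(i).
\item[(c)] The sum $\sum_i\bar F_iy_i^*$. By \eqref{eq:UA}, \eqref{eq:tilt} and the flat case, $\E\sum_i\chi_i|y_i^*|^2\le C_R\eps^2$. So Lemma \ref{lem:sums}(i) with $q=1$ suffices.
\item[(d)] The difference $\Psi-\Psi_0$, where $\Psi=\frac12\{\sum_{i,j}\bar F_i\bar F_j\nabla A_{ij}\}^\circ-\sum_i\bar F_i\dot\beta_i$. Its gradient in $g_2$ is
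\[
\sum_i\sqrt{t_i}\,h_i'\,(\dot\ell_i-\dot\beta_i)\otimes v_i+\sum_i\sqrt{t_i}\Big(\sum_j\sqrt{t_j}h_j\nabla A_{ij}-\dot\beta_i\Big)\otimes v_i .
\]
By the definition of $\dot\beta_i$, this has mean zero given $g_1$. The conditional variance of each of the two sums has expectation at most $C_L\eps^2$. For the first, use Lemma \ref{lem:sums} with $q=v$, as $h_i'$ is centered. For the second, use \eqref{eq:bessel} and the flat case. The Poincar\'e inequality now gives $\E|\Psi-\Psi_0|^2\le C_L\eps^2$.
\end{enumerate}
This proves the claim. By \eqref{eq:BL}, Lemma \ref{lem:locate} and $\Lambda\succeq LI$, for all $m_1,m_2\ge1$,
\begin{equation}\label{eq:condvar}
\E\Var(T\mid\cY)\le C_R\Big(\frac1{m_1}+\frac{C^{m_1}}L\Big)+C_L\Big(\frac1{m_2}+C^{m_2}\eps^2\Big).
\end{equation}

\emph{Step 4: conclusion.} Lemma \ref{lem:score} with $f=\E[T\mid\cY]$ gives
\[
\mathcal I_\Sigma(H)^{1/2}\,\|T\|_2\ge\E[QT]-C\big(\E\Var(T\mid\cY)\big)^{1/2}.
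\]
Choose $R$, $m_1$, $L$, $m_2$ large and then $\eps$ small, in this order. By \eqref{eq:QT} and \eqref{eq:condvar}, the right-hand side is then at least $c$. All choices depend only on $\alpha$ and $\kappa$, so \eqref{eq:T2} gives $\mathcal I_\Sigma(H)\ge c$.
\end{proof}

\subsection{Finite perturbations}

To pass to Theorem \ref{thm:tv}, we need to know how well the optimal gains are determined.

\begin{lemma}\label{lem:gain}
Let $\Sigma\in\cS(\alpha,\kappa)$ with any $\alpha<1$. Let $\Sigma'\succ0$ and $\psi(\Delta)=d(\Sigma,e^\Delta\Sigma'e^\Delta)$. Then:
\begin{enumerate}
\item[(i)] $2\|\Delta-\Delta'\|_F\le\psi(\Delta)+\psi(\Delta')$. In particular, $\psi$ attains its minimum.
\item[(ii)] $|\psi(\Delta)-\psi(\Delta')|\le C\|\Delta-\Delta'\|_F$.
\item[(iii)] If $\Sigma$ and $\Sigma'$ are Toeplitz, then $\min_{b>0}d(\Sigma,b\Sigma')\le C\bar d(\Sigma,\Sigma')$. The same holds for the real representations of Hermitian Toeplitz matrices.
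\end{enumerate}
\end{lemma}

\begin{proof}
For any $B\succ0$, the matrix $B^{-1/2}e^\Delta B^{1/2}$ has eigenvalues $e^{\Delta_i}$. By Weyl's inequalities, their logarithms are majorized by the logarithms of its singular values. Hence $d(B,e^\Delta Be^\Delta)\ge2\|\Delta\|_F$. On the other hand, the path $\tau\mapsto e^{\tau\Delta}\Sigma e^{\tau\Delta}$ has constant speed
\[
\|\Delta\Sigma+\Sigma\Delta\|_\Sigma\le2\big(\max_i\Sigma_{ii}/\lambda_{\min}(\Sigma)\big)^{1/2}\|\Delta\|_F\le C\|\Delta\|_F .
\]
Invariance and the triangle inequality give (i) and (ii).

For (iii), let $\Delta$ be optimal. The leading and trailing principal submatrices of size $p-k$ coincide, so (i) gives $\sum_{i\le p-k}(\Delta_i-\Delta_{i+k})^2\le\bar d^2$. Summing over $k$ shows that $\Delta$ is within $\bar d$ of a multiple of $I$, and (ii) applies. In the complex case the same argument works for the gains of the real parts and of the imaginary parts. Multiplication by $\mathrm i$ preserves both laws and exchanges these two sets of gains, so they are within $\bar d$ of each other by (i).
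\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:tv}]
Rescale $\Sigma'$ so that $d(\Sigma,\Sigma')=\bar d$. Let $B=\log(\Sigma^{-1/2}\Sigma'\Sigma^{-1/2})$ have eigenvalues $b_i$. The Hellinger affinity of the two Gaussian laws is $\prod_i\cosh(b_i/2)^{-1/2}\ge e^{-\bar d^2/16}$, which gives the upper bound.

\emph{Small distances.} The derivative of $d(\cdot,\Sigma')^2$ at $\Sigma$ in direction $G$ is $-2\ip B{\Sigma^{-1/2}G\Sigma^{-1/2}}$. By optimality it vanishes for $G=\Delta\Sigma+\Sigma\Delta$. So for $H=\Sigma^{1/2}B\Sigma^{1/2}$, the minimum in Proposition \ref{prop:fisher} equals $\bar d^2$.

Let $\mathcal L$ be the density of $\mathcal N(0,\Sigma')$ with respect to $\mathcal N(0,\Sigma)$. The Gaussian score in direction $H$ is $\mathcal Q=\frac12\sum_ib_i(z_i^2-1)$ in suitable standard Gaussian coordinates $z$. For small $\bar d$,
\[
\E(\mathcal L-1-\mathcal Q)^2=\prod_i\big(1-(e^{b_i}-1)^2\big)^{-1/2}-1-\sum_ib_i(e^{b_i}-1)+\tfrac12\sum_ib_i^2\le C\bar d^4 .
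\]
The variable $\bar{\mathcal Q}=\E[\mathcal Q\mid Y]$ satisfies $\|\bar{\mathcal Q}\|_2^2=\mathcal I_\Sigma(H)\ge c\bar d^2$ and $\|\bar{\mathcal Q}\|_4\le\|\mathcal Q\|_4\le C\bar d$. By H\"older's inequality, $\|\bar{\mathcal Q}\|_1\ge\|\bar{\mathcal Q}\|_2^3/\|\bar{\mathcal Q}\|_4^2\ge c\bar d$. Therefore
\[
2\TV(P_\Sigma,P_{\Sigma'})=\|\E[\mathcal L-1\mid Y]\|_1\ge c\bar d-C\bar d^2 .
\]
This proves the theorem when $\bar d\le\delta_0$, for some $\delta_0=\delta_0(\alpha,\kappa)>0$.

\emph{Large distances.} Let $\bar d>\delta_0$, and scale so that $I\preceq N\preceq\kappa I$. We look for a set of coordinates on which the distance is small but not too small. Let $\bar d_J$ be the distance of the principal submatrices on $J$, and choose a minimal $J$ with $\bar d_J>\delta_0$. Then $|J|\ge2$. The correlations of $\Sigma$ are bounded away from $\pm1$. So if $|J|=2$, the two correlations differ by at least $c$, and the arcsine law gives $\TV\ge c$.

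Let $|J|\ge3$ and $x=\max_{J'\subsetneq J}\bar d_{J'}\le\delta_0$. We claim that $\bar d_J\le Cx$ whenever $x$ is below a suitable constant. This forces $x\ge c$, and the first part, applied to a maximizing $J'$, finishes the proof.

To prove the claim, pick $j\ne k$ in $J$ and let $J_0=J\setminus\{j,k\}$. By Lemma \ref{lem:gain}(i), optimal gains for $J_0\cup\{j\}$ and for $J_0\cup\{k\}$ differ by at most $x$ on $J_0$. By Lemma \ref{lem:gain}(ii), we can thus rescale $\Sigma'$ so that $d\le Cx$ on both sets. Let $H=\Sigma'-\Sigma$. Then $|H_{jj}|,|H_{kk}|\le Cx$. Since $\bar d_{\{j,k\}}\le x$, the two correlations of this pair differ by at most $Cx$, so also $|H_{jk}|\le Cx$. Finally, $\Sigma\succeq I$ and $\Sigma_{ii}\le C$ imply
\[
c\,(\Sigma_{J_0}\oplus I_2)\preceq\Sigma_J\preceq C\,(\Sigma_{J_0}\oplus I_2).
\]
In the norm of this block-diagonal matrix, every block of $H_J$ has been bounded by $Cx$. Hence $\|H_J\|_{\Sigma_J}\le Cx$, which proves the claim.
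\end{proof}

\subsection{Failure at half power}

In the following example a weak path hides among many strong ones. To detect it, the receiver must cancel the strong paths at all antennas, including the few where they saturate the converter.

\begin{proof}[Proof of Theorem \ref{thm:sharp}]
Let $\rho=\alpha/(1-\alpha)\ge1$. Let $\Pi_l$ be the projection onto the discrete Fourier frequencies $\pm1,\dots,\pm l$ in $\R^p$, and let $\mathbf 1$ be the all-ones vector. Set
\[
K=\rho p\Big(\frac{1-1/m}{2m}\,\Pi_m+\frac1{2m^3}\,\Pi_{m^2}\Big),\qquad\Sigma=K+I,\qquad\Sigma'=K+I+\tfrac1p\mathbf 1\mathbf 1^\top .
\]
Then $K_{ii}=\rho$, and both matrices are circulant members of $\cS(\alpha,2)$. Since $K\mathbf 1=0$, we have $\min_bd(\Sigma,b\Sigma')=\sqrt{1-1/p}\,\log2$. Lemma \ref{lem:gain}(iii) gives $\bar d\ge c$.

Let $W\sim\mathcal N(0,K)$. Passing from $\Sigma$ to $\Sigma'$ adds $\mu\mathbf 1$ to the sample, with independent $\mu\sim\mathcal N(0,1/p)$. For $|f|\le1$, put $\bar f(w)=\E f(\sign(w+Z))$ with standard Gaussian $Z$. Bessel's inequality gives
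\[
\sum_i\frac{(\partial_i\bar f(w))^2}{\iota(w_i)}\le1,\qquad\text{where }\iota(x)=\frac{\phi(x)^2}{\Phi(x)\Phi(-x)}\le1 .
\]
For $R\ge1$, let $z_R=\E\min\{1/\iota(W_1),R\}\ge1$ and $\varphi=\min\{1/\iota,R\}/z_R$. As $\iota$ is even and Lipschitz, $\varphi$ is even, bounded by $R$, and $CR^2$-Lipschitz. Let $h_i=1-\varphi(W_i)$ and decompose
\[
\mathbf 1=\varphi(W)+\Sigma^{-1}h+K\Sigma^{-1}h .
\]
We pair each term with $\nabla\bar f(W+\mu\mathbf 1)$ and take expectations. In absolute value, the first contributes at most
\[
\big(p\,\E\varphi(W_1)^2\iota(W_1+\mu)\big)^{1/2}\le\sqrt p\,\big(1/z_R+CR^2|\mu|\big)^{1/2},
\]
and the second at most $(\E\ip h{\Sigma^{-1}h})^{1/2}$. For the third, write $W=K^{1/2}g$ and $y=K^{1/2}\Sigma^{-1}h$. Integrate by parts, and use $\E(\ip gy-\operatorname{div}y)^2=\E|y|^2+\E\tr((\nabla y)^2)$. The contribution is at most
\[
\big(\E\ip h{\Sigma^{-1}h}+\E\tr\big((K\Sigma^{-1}\diag\varphi'(W))^2\big)\big)^{1/2}\le\big(\E\ip h{\Sigma^{-1}h}+CR^4m^2\big)^{1/2}.
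\]

We show $\E\ip h{\Sigma^{-1}h}\le CR^4p/m$ by splitting the frequencies $l$.
\begin{itemize}
\item For $0<|l|\le m^2$, the eigenvalues of $\Sigma$ are at least $m/2$, and $|h|^2\le pR^2$.
\item The expected energy of $h$ in $|l|>m^2$ is at most $C(p/m^2)^2\sum_i\E(h_{i+1}-h_i)^2$, with cyclic indices. Here $\E(h_{i+1}-h_i)^2\le CR^4\E(W_2-W_1)^2\le CR^4m^3/p^2$.
\item For $l=0$, note that $h_i$ is an even centered function of $W_i$. Hence $\E h_ih_j\le R^2K_{ij}^2/\rho^2$, and $\frac1p\E\ip h{\mathbf 1}^2\le R^2\|K\|\tr(K)/p\le CR^2p/m$.
\end{itemize}
Integrating in $\mu$ and averaging, we obtain
\[
\TV(P_\Sigma,P_{\Sigma'})\le C\big(z_R^{-1/2}+Rp^{-1/4}+R^2m^{-1/2}\big).
\]
Take $R=m^{1/8}$. Up to constants, $1/\iota(x)$ equals $e^{x^2/2}/(1+|x|)$. Therefore $z_R\to\infty$ for $\rho\ge1$, and $z_R\ge cR^c$ for $\rho>1$.
\end{proof}

\section{Estimation of structured covariance matrices from quantized samples}\label{sec:est}

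Theorem \ref{thm:tv} makes no reference to sparsity, rank or shift invariance. It therefore applies to each of these structures and to all their combinations.

\subsection{Sign quantization}

Let $\mathcal C\subset\cS(\alpha,\kappa)$ be any set of $p\times p$ matrices. Let $n_1(\eps)$ be the smallest number of sign samples from which some estimator achieves $\bar d(\hat\Sigma,\Sigma)\le\eps$ with probability at least $0.9$, for every $\Sigma\in\mathcal C$. Let $n_\infty(\eps)$ be the corresponding number for unquantized samples with unknown gains, that is, samples of $\mathcal N(0,e^\Delta\Sigma e^\Delta)$. Clearly $n_\infty\le n_1$. Let $\mathcal N_{\mathcal C}$ be the smallest number of $\bar d$-balls of radius one, centered in $\mathcal C$, that cover $\mathcal C$.

\begin{theorem}\label{thm:transfer}
If $\alpha<1/2$, then for every $\mathcal C\subset\cS(\alpha,\kappa)$ and every $\eps\le c$,
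\[
n_1(C\eps)\le C\big(n_\infty(\eps)+\log\mathcal N_{\mathcal C}\big).
\]
\end{theorem}

\begin{proof}
We use estimation by pairwise tests, as in \cite{Birge}. Let $\mathcal P$ be a maximal $3\eps$-separated subset of $\mathcal C$ and $n=n_\infty(\eps)$. Suppose that a ball of radius $x\le1$ centered in $\mathcal C$ contains $m\ge2$ points of $\mathcal P$. With suitable gains, their Gaussian laws have Kullback--Leibler divergence at most $Cx^2$ from that of the center. They can be identified from $n$ samples with error probability $0.1$, so Fano's inequality gives $0.4\log m\le Cnx^2$. In particular $\log|\mathcal P|\le Cn+\log\mathcal N_{\mathcal C}$.

Let $\Sigma_1\in\mathcal P$ be within $3\eps$ of $\Sigma$. List the other points $\Sigma_2,\Sigma_3,\dots$ by increasing distance $x_m$ from $\Sigma_1$. Then
\begin{equation}\label{eq:packing}
\log m\le C(n+\log\mathcal N_{\mathcal C})\min\{1,x_m^2\}.
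\end{equation}
For each pair in $\mathcal P$, fix an event that attains the total variation distance of their sign laws. The winner is the point under which the probability of this event is closer to its frequency among $n'$ sign samples. If $x_m\ge C\eps$, Theorem \ref{thm:tv} and Hoeffding's inequality show that $\Sigma_1$ loses to $\Sigma_m$ with probability at most $2\exp(-cn'\min\{1,x_m^2\})$. For $n'\ge C(n+\log\mathcal N_{\mathcal C})$ this is at most $2m^{-6}$, by \eqref{eq:packing}. So with probability at least $0.9$, $\Sigma_1$ beats every point farther away than $C\eps$.

Output the point for which the farthest point that beats it is closest. On the above event, the output is within $C\eps$ of $\Sigma_1$.
\end{proof}

\paragraph{Back to massive MIMO.}
By Lemma \ref{lem:gain}(iii), a uniform linear array loses only the total power to quantization, and not $M$ separate gains. For the spike and dictionary model of \cite{MYDRC} we obtain the following guarantee.

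\begin{corollary}\label{cor:mimo}
In \eqref{eq:mimo}, let $\gamma_c$ be a non-negative combination of $G\ge1$ given probability densities, with $1+2\sup\gamma_c/N_0\le\kappa$. Let the $r$ paths carry at most a fraction $\alpha<1/2$ of the received power. For $\eps\le1/2$, from
\[
n\ge C\,\frac{(r+G)\log(M/\eps)}{\eps^2}
\]
one-bit snapshots one can find $\hat\Sigma$ such that, with probability at least $0.9$, $e^{-\eps}\Sigma_y\preceq b\hat\Sigma\preceq e^\eps\Sigma_y$ for some $b>0$.
\end{corollary}

\begin{proof}
Normalize the diagonal to one. Then $\Sigma_y\succeq cI$, so $d$ is at most $C$ times the Frobenius distance. The matrix is $CM^2$-Lipschitz in the powers, which range over a simplex with the $\ell_1$-norm, and in the angles, with the maximum norm. A maximal $c\eps$-separated set $\mathcal P$ thus has $\log|\mathcal P|\le C(r+G)\log(M/\eps)$. Run the tests above, take a union bound over $\mathcal P$, and apply Lemma \ref{lem:gain}(iii).
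\end{proof}

No separation of the angles and no lower bound on the path powers is needed. For fixed $r$ and $G$, the noise floor is resolved from $O(\log M)$ snapshots, compared with the order $M^2$ in Section \ref{sec:mimo}.

\subsection{Dithered quantization}

Consider the two-bit scheme of \cite{DMR} with Gaussian instead of uniform dither. We observe $\sign(X+\tau)$ and $\sign(X+\bar\tau)$, where $\tau,\bar\tau\sim\mathcal N(0,\lambda^2I)$ are independent and need not be known. Let $P^\lambda_\Sigma$ be the law of this pair.

\begin{corollary}\label{cor:dither}
Let $\Sigma,\Sigma'\succeq0$ and $\lambda^2\ge2\max_i\Sigma_{ii}$, with $\lambda>0$. Then, up to absolute constants,
\[
\TV(P^\lambda_\Sigma,P^\lambda_{\Sigma'})\simeq\min\big\{1,\ d(2\Sigma+\lambda^2I,\,2\Sigma'+\lambda^2I)\big\}.
\]
\end{corollary}

\begin{proof}
The covariance of $(X+\tau,X+\bar\tau)$ lies in $\cS(1/3,1)$. Passing to normalized sums and differences turns it into $(2\Sigma+\lambda^2I)\oplus\lambda^2I$. By Theorem \ref{thm:tv}, it suffices to show that $d\le C\bar d$ for these matrices of size $2p$. Let $(\Delta_1,\Delta_2)$ be optimal gains. By symmetry $(\Delta_2,\Delta_1)$ is optimal too. Lemma \ref{lem:gain}(i) and (ii) then give $\psi(\Delta_1,\Delta_1)\le C\bar d$. The block of differences shows that $2\|\Delta_1\|_F\le\psi(\Delta_1,\Delta_1)$. Hence $\psi(0)\le C\bar d$, again by (ii).
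\end{proof}

If $\Sigma,\Sigma'\succeq N_0I$, the right-hand side is comparable to $\TV(\mathcal N(0,\Sigma),\mathcal N(0,\Sigma'))$, with constants depending only on $\lambda^2/N_0$. The proof of Theorem \ref{thm:transfer} then applies with $d$ in place of $\bar d$, with known gains, and for any share of specular power. Unlike in \cite{DMR}, the dither does not have to grow with $n$.

Let us finally note what is not achieved. The constants produced by Lemmas \ref{lem:rates} and \ref{lem:locate} are far too large for practical use, and the estimator of Theorem \ref{thm:transfer} is not computationally efficient. Because of the term $\log\mathcal N_{\mathcal C}$, that theorem does not cover sample sizes below the number of parameters. The exact power of $p$ lost for $\alpha>1/2$ also remains open.

\end{document}
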